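# Gaussian Approximation of Nearest-Neighbor Conditional Empirical Processes on an Interval: The Exact Rate for Kernels with at Least Two Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate conditional empirical processes by Gaussian processes, uniformly in the response and in a real covariate ranging over an interval. We assume a positive continuous covariate density, a nondegenerate conditional distribution function that is Lipschitz in the covariate, a compactly supported kernel of bounded variation, and an effective sample size $N$ between $n^{\varepsilon}$ and $n^{1-\varepsilon}$. For the rank-based nearest-neighbor estimator, the best rate over all Gaussian processes and all couplings is $N^{-1/4}(\log n)^{3/4}$ if the kernel has at least two jumps, and is of smaller order otherwise. The ordinary $N$-nearest-neighbor estimator has the same exact rate when $N^5=o(n^4\log n)$. For the kernel estimator this rate can always be improved by a power of $n$.

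## 1. Introduction

We ask how far the Gaussian approximations of Horváth and Yandell [10] can be improved when the conditioning point ranges over an interval. At a fixed point those authors obtained one rate for both the kernel estimator and the nearest-neighbor (NN) estimator. On an interval the two estimators turn out to differ, already for uniform weights.

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of a vector $(Y,X)$ in $\mathbf R^2$. Suppose that $X$ has a continuous distribution function $G$, let $G_n$ be its empirical version, and put $m(y\mid x)=P\{Y\le y\mid X=x\}$. Given a kernel $K$ and a bandwidth $a=a_n$, write $N=na$. The kernel estimator and the NN estimator of Yang [22] and Stute [19] are

$$
m_n(y\mid x)=\frac{\sum_i I\{Y_i\le y\}K((x-X_i)/a)}{\sum_i K((x-X_i)/a)},
$$

$$
k_n(y\mid x)=\frac{\sum_i I\{Y_i\le y\}K((G_n(x)-G_n(X_i))/a)}{\sum_i K((G_n(x)-G_n(X_i))/a)}.
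$$

The centerings $m_{(n)}$ and $k_{(n)}$ are obtained by replacing $G_n$ by $G$ and then each sum by its expectation. As in [10], we study

$$
\beta_n=N^{1/2}(m_n-m_{(n)}),\qquad \gamma_n=N^{1/2}(k_n-k_{(n)}).
$$

For integer $N$ we also consider the ordinary NN estimator $\hat m_n(y\mid x)$ (cf. Stone [18]). This is the average of $I\{Y_i\le y\}$ over the $N$ points $X_i$ closest to $x$, with ties broken to the left. Define $z_n(x)$ by $P\{|X-x|\le z_n(x)\}=a$, and set

$$
\chi_n(y\mid x)=N^{1/2}\bigl(\hat m_n(y\mid x)-P\{Y\le y\mid |X-x|\le z_n(x)\}\bigr).
$$

Two rates appear in our results:

$$
\rho_n=N^{-1/4}(\log n)^{3/4},\qquad \delta_n=(N^{-1/2}+n^{-1/4})(\log n)^3 .
$$

Assume that $G'$ is positive and continuous, that $m$ is Lipschitz in $x$ and nondegenerate, that $K$ has compact support and bounded variation, and that $n^{\varepsilon}\le N\le n^{1-\varepsilon}$. Then $\delta_n$ is smaller than $\rho_n$ by a power of $n$. We prove the following, with errors measured uniformly in $y$ and in $x$ over an interval.

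- The process $\beta_n$ has a Gaussian approximation with error $O(\delta_n)$.
- If $K$ has at most one jump, then $\gamma_n$ has a Gaussian approximation with error $o(\rho_n)$.
- If $K$ has at least two jumps, the smallest possible error for $\gamma_n$ is of exact order $\rho_n$. The same is true of $\chi_n$ if $na^5=o(\log n)$.

The lower bound allows Gaussian processes of arbitrary mean and covariance, chosen anew for every $n$. We do not claim that $\delta_n$ is optimal.

The reason for the lower bound is visible for uniform weights. As $x$ increases, each observation enters the window and later leaves it, so every small-scale feature of the path occurs twice. For the kernel estimator the distance between the two occurrences is fixed. For an NN estimator it is random, with relative fluctuations of order $N^{-1/2}$. We show that no Gaussian process can imitate this random delay.

For results at a fixed $x$ we refer to Stute [19], Einmahl and Mason [9], and Portier [16]. The error in [10] is $O((a\log n)^{1/2}+n^{-1/6}a^{-1/2}\log n)$. Its first term comes from passing to the limiting covariance, which we do not do. Its second term is the coupling error, and is of larger order than $\rho_n$. Approximations uniform in $x$ were obtained for kernel and local polynomial smoothers by Rio [17], Cattaneo and Yu [6], and Cattaneo, Masini, and Underwood [5]. With one covariate and Lipschitz weights, the rate for the residual process in [6] is $N^{-1/3}$ up to logarithms.

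The exponent $1/4$ is that of the Bahadur–Kiefer theory [11]. The closest lower bound we know is due to Deheuvels [8], who showed that this exponent cannot be improved when quantile processes are approximated by a Kiefer process. His obstruction involves many sample sizes at once, and it disappears when each $n$ is treated separately (Csörgő and Révész [7]). Ours is present at a single sample size. Beck [2] proved polynomial lower bounds at a single sample size by a different mechanism, namely the discrepancy of balls in two or more dimensions.

Section 2 collects the tools, and Sections 3 and 4 give the upper bounds. The lower bound, which is the main result, is proved in Section 5.

We abbreviate

$$
L=\log n,\qquad H=(NL)^{1/2},\qquad \eta=H/N,
$$

so that $N^{1/2}\rho_n=(HL)^{1/2}$ and $N^{1/2}\delta_n=(1+a^{1/2}n^{1/4})L^3$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change between occurrences. We always take $n$ large. A statement holds *with high probability* if it fails with probability at most $Cn^{-2}$. The probability space is enlarged when necessary (cf. Berkes and Philipp [3, Lemma A1]).

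## 2. Preliminaries

By a Kiefer process we mean a continuous centered Gaussian process $\Psi$ on $[0,1]^2$ with covariance $(u\wedge u')(v\wedge v'-vv')$. Part (i) below is due to Komlós, Major, and Tusnády [12]. Part (ii) follows from the bivariate theorem of Tusnády [20] (see [4] for a full proof) by subtracting $v$ times the value at $(u,1)$.

**Theorem A.** *Let $r\ge2$. The following hold for all $z>0$, with absolute constants.*

(i) *There are independent uniform variables $U_1,\dots,U_r$ and a Brownian bridge $B$ such that*

$$
P\Bigl\{\sup_u\Bigl|\sum_{i\le r}(I\{U_i\le u\}-u)-r^{1/2}B(u)\Bigr|>C\log r+z\Bigr\}\le Ce^{-cz}.
$$

(ii) *There are independent uniform points $(U_i,W_i)$ of $[0,1]^2$ and a Kiefer process $\Psi$ such that*

$$
P\Bigl\{\sup_{u,v}\Bigl|\sum_{i\le r}I\{U_i\le u\}(I\{W_i\le v\}-v)-r^{1/2}\Psi(u,v)\Bigr|>(C\log r+z)\log r\Bigr\}\le Ce^{-cz}.
$$

The next three inequalities are Anderson's inequality [1], a standard consequence of the Cameron–Martin formula (cf. [13]), and Gaussian concentration in the form given by Maurey [15].

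**Theorem B.** *Let $Z_0=\Sigma\zeta$, where $\Sigma$ is a $d\times d$ matrix and $\zeta$ is standard normal. Let $\mathcal E$ be the image of the closed Euclidean unit ball under $\Sigma$, and let $\mathcal B$ be compact, convex, and symmetric. Then for $r>0$,*

(i) $P\{Z_0\in z+\mathcal B\}\le P\{Z_0\in\mathcal B\}$ *for all $z$;*

(ii) $P\{Z_0\in z+\mathcal B\}\ge e^{-r^2/2}P\{Z_0\in\mathcal B\}$ *for $z\in r\mathcal E$;*

(iii) $P\{Z_0\in\mathcal B\}\,P\{Z_0\notin\mathcal B+r\mathcal E\}\le e^{-r^2/4}$.

We also need an elementary maximal inequality.

**Lemma 2.1.** *Let $W_1,\dots,W_n$ be independent uniform variables, and let $M_j,\tilde M_j:\mathbf R\to[0,1]$ be nondecreasing with $|M_j-\tilde M_j|\le b$. Put $e_j(y)=I\{W_j\le M_j(y)\}-M_j(y)$, and define $\tilde e_j$ from $\tilde M_j$ in the same way. Let $\mathcal C\subset[-C,C]^n$ be covered by $Cn^2$ sets of $\ell^1$-diameter at most $1$, and suppose that $\sum c_j^2\le\sigma^2$ on $\mathcal C$. Then with high probability*

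$$
\sup_{(c_j)\in\mathcal C}\ \sup_y\Bigl|\sum_j c_j(e_j(y)-\tilde e_j(y))\Bigr|\le C\bigl(\sigma(bL)^{1/2}+L\bigr).
$$

*Proof.* At a cost of $O(1)$ we keep only one vector from each covering set. Round all $M_j(y)$ and $\tilde M_j(y)$ down to multiples of $1/n$. By monotonicity, the rounded array takes at most $2n^2+1$ values as $y$ varies.

For each of these values the rounded sum has variance at most $\sigma^2b+C$. The rounding error is at most $C$ times one plus the number of $j$ for which $W_j$ lies within $1/n$ of one of its two rounded thresholds. This number has bounded mean. Apply Bernstein's inequality to both quantities and take a union bound. ∎

Taking $\tilde M_j=0$ and $b=1$ gives a bound for $\sum c_je_j$. The covering condition holds for any family $(c_j(t))$, $t\in\mathbf R$, whose coordinates have variation at most $C$. To see this, group the values of $t$ by the integer part of the sum of the variations up to $t$.

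## 3. Kernel Type Estimator

Let $V$ be a compact interval, and let $J$ be a nondegenerate compact interval in its interior. The following conditions are used in the rest of the paper:

$$
g=G'\ \text{ exists and is continuous and positive on } V, \tag{3.1}
$$

$$
|m(y\mid u)-m(y\mid v)|\le C|u-v|\quad\text{for } u,v\in V,\ y\in\mathbf R, \tag{3.2}
$$

$$
K\ \text{ has bounded variation, vanishes outside } [-1,1],\ \text{ and } \textstyle\int K=1, \tag{3.3}
$$

$$
n^{\varepsilon-1}\le a_n\le n^{-\varepsilon}\quad\text{for some }\varepsilon>0. \tag{3.4}
$$

Conditions (3.1) and (3.2) follow from (4.1)–(4.4) of [10].

Put $M(y\mid u)=m(y\mid G^{-1}(u))$ for $u\in G(V)$, and extend $M$ to all real $u$ by its values at the endpoints. Then $M$ is Lipschitz in $u$, uniformly in $y$. We write $M'$ for its derivative in $u$, which exists almost everywhere.

Let $B$ be a Brownian bridge and $\Psi$ an independent Kiefer process, and define the Wiener integral

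$$
T(u,y)=\iint I\{s\le u,\ v\le M(y\mid s)\}\,d\Psi(s,v). \tag{3.5}
$$

Let $w_x(u)=K((x-G^{-1}(u))/a)$ on $G(V)$ and $w_x=0$ elsewhere. Put $g_{(n)}(x)=a^{-1}\int w_x$ and $f_{x,y}(u)=w_x(u)(M(y\mid u)-m_{(n)}(y\mid x))$. The Gaussian counterpart of $\beta_n$ is

$$
\Gamma_n^{(1)}(y\mid x)=\frac{1}{a^{1/2}g_{(n)}(x)}\Bigl\{\int w_x(u)\,d_uT(u,y)+\int f_{x,y}\,dB\Bigr\}.
$$

**Theorem 3.1.** *If (3.1)–(3.4) hold, there are versions of $\Gamma_n^{(1)}$ such that*

$$
P\Bigl\{\sup_{x\in J}\sup_y|\beta_n(y\mid x)-\Gamma_n^{(1)}(y\mid x)|>C\delta_n\Bigr\}\le Cn^{-2}.
$$

We first fix notation for all the proofs. Let $U_i=G(X_i)$. There are independent uniform variables $W_i$, independent of the $X_i$, such that $I\{Y_i\le y\}=I\{W_i\le m(y\mid X_i)\}$ for all $y$. Put

$$
e_i(y)=I\{W_i\le M(y\mid U_i)\}-M(y\mid U_i),
$$

$$
\Pi(u)=\#\{i:U_i\le u\},\qquad A(u)=\Pi(u)-nu.
$$

We write $U_{(j)}$ for the order statistics, and $W_{(j)}$, $e_{(j)}$ for the variables attached to them. Lemma 2.1 will always be applied conditionally on the $U_i$.

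By Bernstein's inequality on a grid of mesh $1/n$, for a suitable $C_0$ the event

$$
\Omega_n=\bigl\{|A(u)-A(v)|\le C_0((n|u-v|L)^{1/2}+L)\ \text{ for all } u,v\in[0,1]\bigr\}
$$

has high probability. On $\Omega_n$,

$$
A(u)-A(v)=\begin{cases}O(H)&\text{if } u-v=O(a),\\ O((HL)^{1/2})=o(H)&\text{if } u-v=O(H/n).\end{cases} \tag{3.6}
$$

Consequently, for $t$ in a compact subset of $(0,1)$,

$$
n(U_{(j)}-t)=j-\Pi(t)+O(H)\qquad\text{if } |j-\Pi(t)|\le4N. \tag{3.7}
$$

All $O$ and $o$ terms on $\Omega_n$ are uniform, with nonrandom bounds. On this event only observations with $X_i\in V$ enter the estimators at $x\in J$.

**Lemma 3.1.** *Assume (3.4), and let $M(\cdot\mid u)$ be any family of distribution functions that is uniformly Lipschitz in $u$. Fix $C'$. We can construct independent $B$ and $\Psi$ such that, with high probability,*

$$
a\sup_u|A(u)-n^{1/2}B(u)|\le CN^{1/2}\delta_n \tag{3.8}
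$$

*and*

$$
\Bigl|\sum_i w(U_i)e_i(y)-n^{1/2}\int w(u)\,d_uT(u,y)\Bigr|\le CN^{1/2}\delta_n \tag{3.9}
$$

*for all $y$ and all $w$ of variation at most $C'$ that vanish outside an interval of length $C'a$.*

*Proof.* Divide $(0,1]$ into blocks $((l-1)b,lb]$, where $b=1/\lceil n^{1/2}\rceil$. Apply Theorem A(i), and keep only $B$ and the block counts $n_l$. Given these, apply Theorem A(ii) with $r=n_l$ independently in each block, after rescaling the block to unit length. (If $n_l<2$, take the Kiefer process independent of the points.) Pool the points and label them at random.

This produces a uniform sample $(U_i,W_i)$ and independent Kiefer processes $\Psi_l$, which are independent of $B$ and of the counts. We join the $\Psi_l$ into one Kiefer process:

$$
\Psi((l-1+s)b,v)=b^{1/2}\Bigl(\sum_{l'<l}\Psi_{l'}(1,v)+\Psi_l(s,v)\Bigr),\qquad 0\le s\le1.
$$

With high probability, $A-n^{1/2}B$ is $O(L)$ at the block endpoints, and both $A$ and $n^{1/2}B$ oscillate by $O((nbL)^{1/2})$ within each block. This proves (3.8).

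By integration by parts, it suffices to prove (3.9) when $w$ is the indicator of an interval of length at most $C'a$. For $u$ in block $l$, let

$$
M^*(y\mid u)=n^{-1}\lfloor nM(y\mid lb)\rfloor.
$$

Define $e_i^*$ and $T^*$ with $M^*$ in place of $M$. We have $|M-M^*|\le Cb$, and on $\Omega_n$ each of our intervals contains $O(N)$ points. By Lemma 2.1, replacing $e_i$ by $e_i^*$ costs $C((NbL)^{1/2}+L)$ with high probability.

The increments of $T-T^*$ over our intervals have variance at most $Cab$. Moreover,

$$
E(T(u,y)-T(u',y'))^2\le2|u-u'|+2\Bigl|\int_0^1M(y\mid s)\,ds-\int_0^1M(y'\mid s)\,ds\Bigr|,
$$

and the analogous bound holds for $T^*$. The $L^2$ covering numbers of these increments at radius $z$ are therefore at most $(C/z)^C$. By Dudley's bound and Gaussian concentration [14], replacing $n^{1/2}T$ by $n^{1/2}T^*$ costs $C(NbL)^{1/2}$ with high probability. Both costs are $O(N^{1/2}\delta_n)$.

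It remains to compare the starred processes. Let

$$
D_l(s,v)=\sum_{(l-1)b<U_i\le(l-1+s)b}(I\{W_i\le v\}-v)-(nb)^{1/2}\Psi_l(s,v).
$$

With high probability the counts satisfy $|n_l^{1/2}-(nb)^{1/2}|\le CL^{1/2}$ for all $l$. Condition on such counts. Then the $D_l$ are independent and centered, and Theorem A(ii) and the Gaussian tail of $\sup|\Psi_l|$ give

$$
P\{\sup|D_l|>CzL^2\}\le Ce^{-zL},\qquad z\ge1. \tag{3.10}
$$

The difference to be bounded is a sum of terms $D_l(1,M^*(y\mid lb))$ over at most $Ca/b$ consecutive blocks, plus contributions from at most two incomplete blocks. The latter are $O(L^2)$ with high probability, by (3.10). There are at most $b^{-2}$ ranges of blocks and at most $n/b+1$ distinct functions $M^*(y\mid\cdot)$. By (3.10), Bernstein's inequality for subexponential variables, and a union bound, all these sums are at most $C(1+(a/b)^{1/2})L^3$ with high probability. This is $O(N^{1/2}\delta_n)$. ∎

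*Proof of Theorem 3.1.* Put $g_n(x)=N^{-1}\sum w_x(U_i)$. Since $\int f_{x,y}=0$,

$$
\beta_n(y\mid x)=\frac{1}{N^{1/2}g_n(x)}\Bigl\{\sum_i w_x(U_i)e_i(y)+\int f_{x,y}\,dA\Bigr\}.
$$

The functions $w_x$ and $f_{x,y}$ vanish outside an interval of length $Ca$, and their variations are at most $C$ and $Ca$, respectively. By Lemma 2.1 and (3.6), with high probability the expression in braces is $O(H)$ and $g_n-g_{(n)}=O(\eta)$. Also $g_{(n)}\to g$ uniformly on $J$. Thus replacing $g_n$ by $g_{(n)}$ costs $O(N^{-1/2}L)$. Now apply (3.9) to the sum, and (3.8) with integration by parts to the integral. ∎

## 4. Nearest-Neighbor Type Estimators

A *jump* of $K$ is a point $s$ with $K(s+)\ne K(s-)$. Making $K$ right-continuous changes the two sums that define $k_n$ by $O(1)$, and so changes $\gamma_n$ by $O(N^{-1/2})$ on $\Omega_n$. We may therefore write $K(s)=\kappa(-\infty,s]$, where $\kappa$ is a finite signed measure on $[-1,1]$.

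Fix any $s_0\in[-1,1]$, and remove the jump there, if there is one:

$$
K_0(s)=K(s)-\kappa\{s_0\}I\{s\ge s_0\},\qquad \omega(z)=\sup_{|s-s'|\le z}|K_0(s)-K_0(s')|.
$$

With $t=G(x)$, let

$$
\Gamma_n^{(2)}(y\mid x)=a^{-1/2}\int K\Bigl(\frac{t-u}{a}\Bigr)\bigl\{d_uT(u,y)+(B(t)-B(u))M'(y\mid u)\,du\bigr\}.
$$

For $\chi_n$ we need the further condition

$$
N\ \text{ is an integer and }\ na_n^5=o(\log n). \tag{4.1}
$$

It allows the usual choice $N\asymp n^{4/5}$. Whenever we discuss $\chi_n$, we take $K$ to be the indicator of $[-1,0)$ and use the variable $t=G(x-z_n(x))$. Since $2x=G^{-1}(t)+G^{-1}(t+a)$, this $t$ is a continuous, strictly increasing function of $x$. Put

$$
\Gamma_n^{(3)}(y\mid x)=a^{-1/2}(T(t+a,y)-T(t,y)).
$$

**Theorem 4.1.** *If (3.1)–(3.4) hold, there are versions of $\Gamma_n^{(2)}$ such that*

$$
P\Bigl\{\sup_{x\in J}\sup_y|\gamma_n(y\mid x)-\Gamma_n^{(2)}(y\mid x)|>C(\omega(\eta)^{1/2}\rho_n+\delta_n)\Bigr\}\le Cn^{-2}.
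$$

*If (4.1) also holds, there are versions of $\Gamma_n^{(3)}$ such that*

$$
P\Bigl\{\sup_{x\in J}\sup_y|\chi_n(y\mid x)-\Gamma_n^{(3)}(y\mid x)|>C\rho_n\Bigr\}\le Cn^{-2}.
$$

When $K$ has a single jump we place $s_0$ there, so that $K_0$ is uniformly continuous. The Borel–Cantelli lemma then gives the following.

**Corollary 4.1.** *Under (3.1)–(3.4), the error in the approximation of $\gamma_n$ is almost surely $O(\rho_n)$. It can be made $o(\rho_n)$ if $K$ has at most one jump, and $O(\delta_n)$ if $K$ is Lipschitz apart from at most one jump.*

The Taylor expansion of $K$ used in [10] is not available for kernels with jumps. We keep the ranks in the main term instead. Define

$$
S(\nu,y)=\sum_jK\Bigl(\frac{\nu-j}{N}\Bigr)e_{(j)}(y),\qquad
D(t,y)=\int K\Bigl(\frac{t-u}{a}\Bigr)(A(t)-A(u))M'(y\mid u)\,du.
$$

**Lemma 4.1.** *Assume (3.1)–(3.4). On $\Omega_n$, uniformly in $x\in J$ and $y$,*

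$$
N^{1/2}\gamma_n(y\mid x)=S(\Pi(t),y)+D(t,y)+O(1). \tag{4.2}
$$

*If (4.1) also holds, then with the above conventions for $\chi_n$,*

$$
N^{1/2}\chi_n(y\mid x)=S(\nu(t),y)+o((HL)^{1/2}). \tag{4.3}
$$

*Here $\nu$ is a nondecreasing integer-valued function determined by the $U_i$, and*

$$
\nu(t)=\tfrac12\{\Pi(t)+\Pi(t+a)-N\}+o(H)=\Pi(t)+O(H). \tag{4.4}
$$

*Proof.* Since $K$ has bounded variation, the denominator of $k_n$ is $N+O(1)$. Hence $N^{1/2}\gamma_n-S(\Pi(t),y)$ equals

$$
\sum_jK\Bigl(\frac{\Pi(t)-j}{N}\Bigr)M(y\mid U_{(j)})-n\int K\Bigl(\frac{t-u}{a}\Bigr)M(y\mid u)\,du+O(1).
$$

Let $\Lambda(s)=\int_{-\infty}^sK$. In both terms write $M(y\mid\cdot)$ as $M(y\mid0)$ plus the integral of $M'$, and use

$$
\sum_{j>\Pi(u)}K\Bigl(\frac{\Pi(t)-j}{N}\Bigr)=N\Lambda\Bigl(\frac{\Pi(t)-\Pi(u)}{N}\Bigr)+O(1).
$$

The expression becomes

$$
N\int_0^1M'(y\mid u)\{\Lambda(s+z)-\Lambda(s)\}\,du+O(1),\qquad s=\frac{t-u}{a},\quad z=\frac{A(t)-A(u)}{N}.
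$$

For $|s|>2$ the integrand vanishes, by (3.6) and the monotonicity of $\Pi$. For $|s|\le2$ we have $|z|\le C\eta$, so

$$
|\Lambda(s+z)-\Lambda(s)-zK(s)|\le C\eta\,|\kappa|([s-C\eta,s+C\eta]).
$$

This remainder contributes at most $CNa\eta^2=CaL$, which proves (4.2).

The $N$ nearest neighbors of $x$ have consecutive ranks $\nu+1,\dots,\nu+N$, and this defines $\nu=\nu(t)$. Let $\hat z$ be the distance from $x$ to the farthest of them. Then

$$
\nu=\Pi(G(x-\hat z))+O(1),\qquad \nu+N=\Pi(G(x+\hat z))+O(1).
$$

By (3.1) and (3.6), $\hat z-z_n(x)=O(H/n)$. The uniform continuity of $g$ and the second line of (3.6) now give

$$
\nu=\Pi(t)-ng(x)(\hat z-z_n(x))+o(H),
$$

$$
\nu+N=\Pi(t+a)+ng(x)(\hat z-z_n(x))+o(H).
$$

Adding these proves (4.4). By (3.7), $U_{(\nu+i)}=t+i/n+O(H/n)$ for $1\le i\le N$. Therefore

$$
N^{1/2}\chi_n-S(\nu,y)=\sum_{i=1}^NM(y\mid U_{(\nu+i)})-n\int_t^{t+a}M(y\mid u)\,du=O(aH).
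$$

Finally, $aH/(HL)^{1/2}=(na^5/L)^{1/4}\to0$. ∎

*Proof of Theorem 4.1.* We neutralize the jump at $s_0$ by moving each $W_{(j)}$ through $r=\lceil s_0N\rceil$ ranks. For $1\le j,\,j+r\le n$, put

$$
s_j=\frac{\Pi(t)-j}{N},\qquad s_j'=s_0+\frac{t-U_{(j+r)}}{a},\qquad c_j(t)=K(s_j)-K(s_j').
$$

On $\Omega_n$, (3.7) gives $s_j'=s_j+O(\eta)$ when $|s_j|\le2$. By monotonicity in $j$, both kernel values vanish for the other $j$. Furthermore,

$$
s_j\ge s_0\iff j+r\le\Pi(t)\iff U_{(j+r)}\le t\iff s_j'\ge s_0.
$$

Hence $c_j(t)=K_0(s_j)-K_0(s_j')$, and $|c_j(t)|\le C\omega(\eta)$. We also have

$$
\sum_j|c_j(t)|\le\sum_j|\kappa|([s_j-C\eta,s_j+C\eta])\le CH.
$$

Thus $\sum c_j(t)^2\le C\omega(\eta)H$. By Lemma 2.1, with high probability and uniformly in $t$ and $y$,

$$
\Bigl|S(\Pi(t),y)-\sum_jK(s_j')e_{(j)}(y)\Bigr|\le C\bigl((\omega(\eta)HL)^{1/2}+L\bigr). \tag{4.5}
$$

Define $\tilde W_{(j+r)}=W_{(j)}$, with indices taken modulo $n$. The permutation depends only on the $U_i$, so the $(U_i,\tilde W_i)$ again form a uniform sample. Let $\tilde M(y\mid u)=M(y\mid u-s_0a)$, and define $\tilde e_i$ from $\tilde W_i$ and $\tilde M$.

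For the indices that carry weight, (3.7) gives $|M(y\mid U_{(j)})-\tilde M(y\mid U_{(j+r)})|\le CH/n$. By Lemma 2.1, the sum over $j$ in (4.5) can be replaced by

$$
\sum_iK\Bigl(s_0+\frac{t-U_i}{a}\Bigr)\tilde e_i(y) \tag{4.6}
$$

at a cost of $C((aHL)^{1/2}+L)=O(N^{1/2}\delta_n)$.

Apply Lemma 3.1 to $(U_i,\tilde W_i)$ and $\tilde M$, and let $\tilde T$ be the corresponding process (3.5). Up to $O(N^{1/2}\delta_n)$, the sum (4.6) equals

$$
n^{1/2}\int K\Bigl(s_0+\frac{t-u}{a}\Bigr)d_u\tilde T(u,y),
$$

and $A$ can be replaced by $n^{1/2}B$ in $D(t,y)$. Translating $u$ by $s_0a$ shows that the last integral has the same law, as a process in $(t,y)$, as $\int K((t-u)/a)\,d_uT(u,y)$. It is independent of $B$. Together with (4.2), this proves the first assertion.

For $\chi_n$, (4.4) shows that $S(\nu(t),y)$ and $\sum_{t<U_i\le t+a}e_i(y)$ differ in $O(H)$ terms. By Lemma 2.1, their difference is uniformly $O((HL)^{1/2})$ with high probability. The second assertion follows from (4.3) and (3.9). ∎

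## 5. Distance from the Class of Gaussian Processes

The proof of Theorem 4.1 removes the effect of one jump. We now show that no construction can remove the effect of two. Assume that

$$
0<m(y_0\mid x_0)<1\quad\text{for some } y_0 \text{ and some interior point } x_0 \text{ of } J. \tag{5.1}
$$

**Theorem 5.1.** *Assume (3.1)–(3.4) and (5.1), and suppose that $K$ has at least two jumps. There are $c,C>0$ such that, for every Gaussian process $\{Z_n(x),\,x\in J\}$ defined on the same probability space as the sample,*

$$
P\Bigl\{\sup_{x\in J}|\gamma_n(y_0\mid x)-Z_n(x)|\le c\rho_n\Bigr\}\le Cn^{-2}.
$$

*The constants do not depend on the law of $Z_n$ or on the coupling. The same assertion holds for $\chi_n$ under (3.1), (3.2), (3.4), (4.1), and (5.1).*

The proof uses only finitely many nonrandom values of $x$, so no path regularity of $Z_n$ is needed. Combining the theorem with Theorem 4.1 gives the exact rate.

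**Corollary 5.1.** *Under the conditions of Theorem 5.1, every sequence of Gaussian processes $Z_n(y\mid x)$ satisfies*

$$
\liminf_{n\to\infty}\rho_n^{-1}\sup_{x\in J}\sup_y|\gamma_n(y\mid x)-Z_n(y\mid x)|\ge c\qquad\text{a.s.},
$$

*and for some sequence the corresponding upper limit is at most $C$ a.s. The same is true of $\chi_n$ under the conditions stated for it.*

The theorem rests on a criterion for a random vector to be far from every Gaussian vector. A normalized sum of copies of a Gaussian vector is exactly as spread out as the vector itself. It is therefore enough to show that such a sum of copies of our vector is less spread out. The covering step in the proof is the small-ball and entropy argument of Kuelbs and Li [13], combined with concentration as in van der Vaart and van Zanten [21].

**Lemma 5.1.** *Let $\|\cdot\|$ be a norm on $\mathbf R^d$, let $\xi$ be a random vector, and let $\Omega_0$ be an event. Take $k$ independent copies $(\xi^{(l)},\Omega_0^{(l)})$ and put $\bar\xi=k^{-1/2}\sum_l\xi^{(l)}$. Suppose that for some $\tau,R>0$ and $0<\alpha\le1$,*

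$$
P\Bigl(\{\|\bar\xi\|>\tau\}\cap\bigcap_l\Omega_0^{(l)}\Bigr)\le e^{-R} \tag{5.2}
$$

*and*

$$
\sup_{z\in\mathbf R^d}P\bigl(\{\|\xi-z\|\le(1+3\alpha)\tau\}\cap\Omega_0\bigr)\le e^{-R}. \tag{5.3}
$$

*Then every Gaussian vector $Z$ on the same space as $\xi$ satisfies*

$$
P\bigl(\{\|\xi-Z\|\le\alpha\tau k^{-1/2}\}\cap\Omega_0\bigr)\le2\exp\Bigl(-\frac{\alpha^2R}{66k}\Bigr).
$$

*Proof.* Call the last probability $p$. We may assume that $p^k\ge2e^{-R}$, since otherwise the bound already holds. Put $\pi=p^k/2$, and let $\mathcal B$ be the closed ball of radius $(1+\alpha)\tau$ about the origin.

Take $k$ independent copies of $(\xi,Z,\Omega_0)$. By (5.2) and the triangle inequality,

$$
P\Bigl\{k^{-1/2}\sum_lZ^{(l)}\in\mathcal B\Bigr\}\ge p^k-e^{-R}\ge\pi.
$$

This normalized sum is distributed as a translate of $Z_0=Z-EZ$. So Theorem B(i) gives $P\{Z_0\in\mathcal B\}\ge\pi$. With $r^2=8\log(1/\pi)$, Theorem B(iii) yields

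$$
P\{Z_0\notin\mathcal B+r\mathcal E\}\le\pi. \tag{5.4}
$$

Let $\mathcal N$ be a maximal subset of $r\mathcal E$ whose points are more than $\alpha\tau$ apart. The sets $(4/\alpha)z+\mathcal B$, $z\in\mathcal N$, are disjoint. By Theorem B(ii), each contains $Z_0$ with probability at least $\pi e^{-8r^2/\alpha^2}$. Hence

$$
\#\mathcal N\le\pi^{-1-64/\alpha^2}.
$$

If $\|\xi-Z\|\le\alpha\tau$ and $Z_0\in\mathcal B+r\mathcal E$, then $\|\xi-EZ-z\|\le(1+3\alpha)\tau$ for some $z\in\mathcal N$. By (5.3) and (5.4),

$$
\pi\le p-\pi\le\pi^{-1-64/\alpha^2}e^{-R}.
$$

Thus $\pi\le\exp(-\alpha^2R/66)$, and the assertion follows from $p=(2\pi)^{1/k}$. ∎

Let $\mu$ be the image of $\kappa\otimes\kappa$ under $(s,s')\mapsto s'-s$. Its atoms are

$$
\mu\{\ell\}=\sum_s\kappa\{s\}\kappa\{s+\ell\},
$$

and $|\mu\{\ell\}|\le\mu\{0\}$ by the Cauchy–Schwarz inequality.

**Lemma 5.2.** *If $K$ satisfies (3.3) and has at least two jumps, then $\mu\{\ell\}\ne0$ for some $\ell\in(0,2]$.*

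*Proof.* The function $\psi(z)=\sum_s\kappa\{s\}e^{izs}$ is entire of exponential type, and

$$
\psi(z)\psi(-z)=\sum_\ell\mu\{\ell\}e^{iz\ell}.
$$

Suppose that the assertion fails. Since $\mu$ is symmetric, this product is then the constant $\mu\{0\}>0$, so $\psi$ has no zeros. By Hadamard's theorem and the boundedness of $\psi$ on the real line, $\psi$ is a constant multiple of $e^{izs}$ for some real $s$. By uniqueness of Fourier transforms, $\kappa$ has only one atom, a contradiction. ∎

*Proof of Theorem 5.1.* We treat the two estimators together. For $\gamma_n$, let $\nu=\Pi$ and $q=1$, and take $\ell$ from Lemma 5.2. For $\chi_n$, take $\nu$ from Lemma 4.1, and let $q=2$ and $\ell=1$; in this case $\mu\{1\}=-1$. In both cases $q\ell\le2$.

Put $t_0=G(x_0)$. By (3.6) and (4.4), on $\Omega_n$ and uniformly for $t$ near $t_0$,

$$
\begin{aligned}
\nu(t)&=\Pi(t)+O(H),\\
\nu(t+z/n)-\nu(t)&=z+o(H)\qquad\text{for } z=O(H),\\
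\nu(t+\ell a)-\nu(t)&=q^{-1}\{\Pi(t+q\ell a)-\Pi(t)\}+o(H).
\end{aligned} \tag{5.5}
$$

*Step 1. The test vector.* Set

$$
\theta=\frac{|\mu\{\ell\}|}{\mu\{0\}}\in(0,1],\qquad \lambda=\frac{\theta\ell}{400},\qquad d=\lfloor n^{\varepsilon/8}\rfloor,\qquad h=(\lambda N\log d)^{1/2}.
$$

Then $h\asymp H$ and $da\to0$. For $1\le i\le d$, let

$$
t_i=t_0+10ia,\qquad t_i'=t_i+\ell a+3h/n.
$$

For large $n$, all these points and their translates by $h/n$ correspond to values $x\in J$. Put $v_0=m(y_0\mid x_0)(1-m(y_0\mid x_0))$. For a function $f$ of $t$, define

$$
\mathcal L_if=\frac{f(t_i+h/n)-f(t_i)+\operatorname{sgn}(\mu\{\ell\})\bigl(f(t_i'+h/n)-f(t_i')\bigr)}{(2v_0\,\mu\{0\}\,h)^{1/2}}.
$$

Let $\xi_i=\mathcal L_iS(\nu(\cdot),y_0)$ on $\Omega_n$, and $\xi_i=0$ elsewhere.

Condition on values of $U_1,\dots,U_n$ in $\Omega_n$. Then $\xi_i$ is a linear combination of the $e_{(j)}(y_0)$ with $|j-\Pi(t_i)|\le4N$, and its coefficients are $O(h^{-1/2})$. These $e_{(j)}(y_0)$ are independent, centered, and bounded by one, and they have variance $v_0+o(1)$. Since $\Pi(t_{i+1})-\Pi(t_i)=10N+O(H)$, the variables $\xi_1,\dots,\xi_d$ are conditionally independent.

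*Step 2. The conditional variances.* Let $\phi(z)=(1-|z|)_+$. For an integer $\nu$ and a positive integer $r$, put

$$
c_j(\nu,r)=K\Bigl(\frac{\nu+r-j}{N}\Bigr)-K\Bigl(\frac{\nu-j}{N}\Bigr)=\int I\{\nu-Ns<j\le\nu+r-Ns\}\,\kappa(ds).
$$

Suppose that $r$ and $r'$ are both $h+o(h)$. Counting the integers in the intersection of two intervals gives

$$
h^{-1}\sum_jc_j(\nu,r)c_j(\nu',r')=\int\phi\Bigl(\frac{\nu'-\nu-Nw}{h}\Bigr)\mu(dw)+o(1).
$$

If $\nu'-\nu=Nw_0+O(H)$ for a fixed $w_0$, the integrand vanishes unless $|w-w_0|\le C\eta$. The right side is then

$$
\mu\{w_0\}\,\phi\Bigl(\frac{\nu'-\nu-Nw_0}{h}\Bigr)+o(1). \tag{5.6}
$$

Define

$$
Q_i=q^{-1}\{\Pi(t_i+q\ell a)-\Pi(t_i)\}-\ell N.
$$

On $\Omega_n$ we have $Q_i=O(H)$, and (5.5) gives $\nu(t_i')-\nu(t_i)=\ell N+Q_i+3h+o(h)$. Using (5.6) with $w_0=0$ and with $w_0=\ell$, we obtain

$$
\operatorname{Var}(\xi_i\mid U_1,\dots,U_n)=1+\theta\,\phi(3+Q_i/h)+o(1), \tag{5.7}
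$$

uniformly in $i$ and on $\Omega_n$.

The $Q_i$ are determined by counts in disjoint intervals. A Poisson variable with mean $n$ equals $n$ with probability at least $1/(en^{1/2})$. Hence, for nonnegative functions $f_i$,

$$
E\prod_if_i(Q_i)\le en^{1/2}\prod_iEf_i(Q^*), \tag{5.8}
$$

where $qQ^*$ is a centered Poisson variable with variance $q\ell N\le2N$. Chernoff's bound for the lower tail gives

$$
P\{Q^*<-2h\}\le e^{-h^2/N}=d^{-\lambda}. \tag{5.9}
$$

Since $h/N^{1/2}\to\infty$ and $h/N\to0$, Stirling's formula gives

$$
P\{|Q^*+3h|\le h/2\}=\exp\Bigl(-(1+o(1))\frac{25qh^2}{8\ell N}\Bigr)\ge d^{-7\lambda/\ell}\ge d^{-\theta/56}. \tag{5.10}
$$

We shall apply Lemma 5.1 with $\Omega_0=\Omega_n$ and

$$
k=\lceil1/\lambda\rceil,\qquad R=\lceil d^{\theta/16}\rceil,\qquad \tau^2=2(1+\theta/8)\log d.
$$

Let $\tau_1^2=2(1+\theta/4)\log d$, and define the constant $\alpha\in(0,1)$ by $\tau_1=(1+3\alpha)\tau$. The norm $\|z\|$ is the average of the $R$ largest of $|z_1|,\dots,|z_d|$.

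*Step 3. Verification of (5.2).* Let $s=(2\log d)^{1/2}$. Since $sh^{-1/2}\to0$, the summands of $s\xi_i$ are uniformly small. So (5.7) implies that on $\Omega_n$,

$$
E\bigl(\exp(\pm sk^{-1/2}\xi_i)\mid U_1,\dots,U_n\bigr)\le d^{(1+I\{Q_i<-2h\}+o(1))/k}.
$$

By (5.9) and the choice of $k$,

$$
E\,d^{I\{Q^*<-2h\}/k}\le1+d^{1/k-\lambda}\le2.
$$

Now $\|\bar\xi\|$ is the maximum of at most $(2d)^R$ signed averages of $R$ coordinates. Apply the exponential Markov inequality to each of them, using conditional independence and (5.8) in each of the $k$ copies. The probability in (5.2) is then at most

$$
(2d)^R(en^{1/2})^k\bigl(2^kd^{1+o(1)}e^{-s\tau}\bigr)^R=(en^{1/2})^k\Bigl(2^{k+1}d^{\,2-2(1+\theta/8)^{1/2}+o(1)}\Bigr)^R.
$$

The exponent of $d$ has a negative limit, $k$ is fixed, and $R$ grows like a power of $n$. The bound is therefore at most $e^{-R}$ for large $n$.

*Step 4. Verification of (5.3).* If $|Q_i+3h|\le h/2$, the variance in (5.7) is at least $1+\theta/2+o(1)$. The Berry–Esseen error for the conditional law of $\xi_i$ is $O(h^{-1/2})=O(d^{-2})$. Also

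$$
\frac{1+\theta/4}{1+\theta/2}\le1-\frac\theta6.
$$

For such $i$, therefore, each of the events $\{\xi_i>\tau_1\}$ and $\{\xi_i<-\tau_1\}$ has conditional probability at least $d^{-1+\theta/7}$.

Fix $z\in\mathbf R^d$. The event $\{|\xi_i-z_i|>\tau_1\}$ contains one of these two events. Let $F$ be the number of indices $i$ for which it occurs. If $\|\xi-z\|\le\tau_1$, then $F<R$. By conditional independence, (5.8), and (5.10),

$$
\begin{aligned}
P(\{F<R\}\cap\Omega_n)&\le e^RE\bigl(e^{-F};\Omega_n\bigr)\\
&\le e^RE\prod_{i=1}^d\Bigl(1-\tfrac12d^{-1+\theta/7}I\{|Q_i+3h|\le h/2\}\Bigr)\\
&\le e^{R+1}n^{1/2}\exp\bigl(-\tfrac12d^{\theta/8}\bigr)\le e^{-R}.
\end{aligned}
$$

*Step 5. Conclusion.* We check that the term $D$ in (4.2) does not affect the test vector. By (3.6) and the bounded variation of $K$, on $\Omega_n$,

$$
\begin{aligned}
|D(t+h/n,y_0)-D(t,y_0)|&\le Ca\,|A(t+h/n)-A(t)|\\
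&\quad+CH\int\Bigl|K\Bigl(\frac{t+h/n-u}{a}\Bigr)-K\Bigl(\frac{t-u}{a}\Bigr)\Bigr|\,du\\
&\le Ca(HL)^{1/2}+CHh/n=o((HL)^{1/2}).
\end{aligned}
$$

Regard $Z_n$ as a function of $t$, and let $Z$ be the Gaussian vector with coordinates $N^{1/2}\mathcal L_iZ_n$. Suppose that $\Omega_n$ occurs and that the supremum in the theorem is at most $c\rho_n$. Lemma 4.1 and the last estimate give

$$
\|\xi-Z\|\le\max_i|\xi_i-N^{1/2}\mathcal L_iZ_n|\le C(c+o(1))(HL/h)^{1/2}\le C(c+o(1))\tau,
$$

where $C$ depends on neither $c$ nor $Z_n$. For small enough $c$, this is at most $\alpha\tau k^{-1/2}$. By Lemma 5.1, the probability in the theorem is at most

$$
P(\Omega_n^c)+2\exp(-\alpha^2R/(66k))\le Cn^{-2}.\qquad∎
$$

*Remark 5.1.* If $Y$ is bounded, the corresponding regression processes are $-\int\gamma_n(y\mid x)\,dy$ and $-\int\chi_n(y\mid x)\,dy$. Corollary 5.1 holds for them as well, under the same conditions. The upper bound follows by integration. The proof of the lower bound applies with $\int e_{(j)}(y)\,dy$ in place of $e_{(j)}(y_0)$ and $v_0=\operatorname{Var}(Y\mid X=x_0)$. Indeed, Lemma 4.1 is uniform in $y$, and we used only that the summands are conditionally independent, centered, and bounded, with variances $v_0+o(1)$.

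*Remark 5.2.* Theorem 5.1 concerns the approximation of paths. It gives no lower bound for the approximation of the distribution of a single functional, such as the supremum.
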